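# Forward projection methods with boundary solutions: convergence on polyhedral and semialgebraic domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Noll showed that the method of forward projections, built on a jointly convex Bregman distance $D_f$, converges when the constraint sets have a common point in the interior of $\operatorname{dom}f$. They asked for a result covering solutions on the boundary. We treat this case for sets that individually meet the interior. For $f(x)=\sum_j\varphi(x_j)$ in dimension at least two, their theorem survives exactly when $\varphi$ is not an entropy near an endpoint of its domain. For every $f$ in their class, one averaging step per sweep gives convergence if $\operatorname{dom}f$ is polyhedral. It also does so if $\operatorname{dom}f$ and the sets are semialgebraic, $f$ is definable in an o-minimal structure, and the sweeps have bounded average length.

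The usual Fejér argument is known to break down on curved domains such as the semidefinite cone. We handle them by an error bound that compares sublevel sets with one another. For the von Neumann entropy, this also yields convergence of the unmodified cyclic method on every solvable semidefinite system with nonzero right-hand sides, and a matrix version of the Csiszár–Tusnády convergence theorem for semialgebraic sets whose gap is attained. Finally, bounded Bregman proximal sequences with nonsummable steps converge on solvable convex semialgebraic problems, for every Legendre kernel that is continuous and strictly convex on a closed semialgebraic domain.

**2020 Mathematics Subject Classification.** Primary 90C25; Secondary 14P10, 65K05, 90C22.

**Key words.** Bregman distance, convex feasibility problem, error bound, forward projection, joint convexity, o-minimal structure, quantum relative entropy.

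## 1 Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a Euclidean space. Projection methods look for a point of $C:=C_1\cap\dots\cap C_N$ by treating one set at a time. Following Bregman [9], one may measure proximity by

$$D_f(z,y)=f(z)-f(y)-\langle f'(y),z-y\rangle$$

for a suitable convex function $f$. Minimizing over the first argument gives the classical *backward* projection. Bauschke and Noll [7] minimized over the second argument and obtained the *forward* projection. For jointly convex $D_f$, they proved that random forward projections converge to a solution if $C$ meets $\operatorname{int}\operatorname{dom}f$. This theory was developed further in [5, 6].

The interiority hypothesis excludes problems whose solutions must have zero entries or deficient rank. A result without it is requested in [7, Remark 4.2.(ii)]. There are two obstacles.

The first is particular to forward projections: a long step may make no progress towards a boundary solution. The second is shared with other Bregman methods. The classical treatment of boundary solutions [3, 12] relies on the implication

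$$y_n\to\bar y\quad\Longrightarrow\quad D_f(\bar y,y_n)\to0. \tag{B}$$

Doljansky and Teboulle [17] observed that (B) fails for the von Neumann entropy; see also [1]. Pauwels [23] proved that, for a Legendre function continuous on a compact domain, (B) holds if and only if the domain is a polytope. He concluded that other domains call for a different argument. The recent convergence results [14, 15] concern separable kernels, whose domains are boxes.

*Our purpose is to overcome both obstacles.* Assume that $f$ belongs to the class of [7] and that each set meets $\operatorname{int}\operatorname{dom}f$. In items 1–3, the common points may lie anywhere in $\operatorname{dom}f$.

1. If each sweep ends with an averaging step, then forward projections converge on polyhedral domains. They also converge when the domain and the sets are semialgebraic, $f$ is definable, and the sweeps have bounded average length (Theorem 5.1).
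2. For $f(x)=\sum_j\varphi(x_j)$, we determine exactly when the averaging step can be omitted. It can for the Fermi–Dirac entropy, and it cannot for the entropy (Theorem 5.2).
3. For the von Neumann entropy, the unmodified cyclic method converges on linear equations and inequalities with nonzero right-hand sides (Theorem 5.4).
4. For the same function, the backward iterates of the alternating backward/forward method converge for any two semialgebraic closed convex sets whose gap is attained (Theorem 5.5). For finite measures on a finite set, this is a theorem of Csiszár and Tusnády [16], who do not need semialgebraicity. It underlies the EM algorithm discussed in [7, Remark 3.10].

The same argument applies to Bregman proximal methods for convex semialgebraic problems, without joint convexity (Corollary 3.4).

Here is the idea. Let $g$ measure infeasibility. The key inequality of [7] applies to infeasible comparison points as well as to feasible ones. It shows that the linear functional $f'(y_n)$ has bounded oscillation on $\{g\le1/n\}$. Along a subsequence, $g(y_n)=o(1/n)$. We prove that $\{g\le o(1/n)\}$ is then negligible compared with $\{g\le1/n\}$, simultaneously in all directions normal to the solution set. This gives (B) along the subsequence, which suffices. Definability has been used for Bregman projections before, notably by Noll [22] for nonconvex sets. Here it controls the shape of sublevel sets.

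Section 2 collects the assumptions and their consequences at the boundary. Section 3 contains the error bound and a convergence principle. Section 4 proves a growth estimate for the quantum relative entropy. The main results are in Section 5.

## 2 Assumptions and basic facts

### The class of functions

Let $X$ be a Euclidean space and $f:X\to\left]-\infty,+\infty\right]$. Write

$$U:=\operatorname{int}\operatorname{dom}f,\qquad K:=\operatorname{cl}U,\qquad D:=D_f .$$

The Euclidean distance to a set $Q$ is $d(\cdot,Q)$, and its indicator function is $\iota_Q$. Unless stated otherwise, $f$ satisfies the assumptions of [7]:

- **A1** $f$ is a closed convex function of Legendre type;
- **A2** $f$ is of class $C^2$ on $U$;
- **A3** $D$ is convex on $U\times U$;
- **A4** $D(x,\cdot)$ is strictly convex on $U$ for each $x\in U$;
- **A5** $D(x,\cdot)$ is coercive for each $x\in U$.

**Example 2.1 (von Neumann entropy).** Let $X$ consist of the real symmetric, or the complex Hermitian, matrices of a fixed order, with $\langle a,b\rangle=\operatorname{tr}(ab)$. Let $f(y)=\operatorname{tr}(y\log y-y)$ for $y\succeq0$. Then

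$$D(x,y)=\operatorname{tr}(x\log x-x\log y-x+y)$$

is the quantum relative entropy. Assumption A1 follows from [20], and A3 from [21]. Assumptions A2 and A5 are clear. If $x\succeq\delta I$ with $\delta>0$, then $D(x,\cdot)$ is a convex function plus $-\delta\log\det$, which gives A4.

Let $L_y$ and $R_y$ denote left and right multiplication by $y$. In an eigenbasis of $y\succ0$ one checks that

$$f''(y)u=\int_0^\infty(y+\tau I)^{-1}u\,(y+\tau I)^{-1}d\tau=\int_0^1\big(\tau L_y+(1-\tau)R_y\big)^{-1}u\,d\tau. \tag{2.1}$$

In particular, $f''(y)y=I$, $\operatorname{tr}(f''(y)u)=\operatorname{tr}(y^{-1}u)$, and $f''(y)u\succeq0$ whenever $u\succeq0$.

To see that (B) fails, rotate $\operatorname{diag}(1,e^{-1/\theta^2})$ by the angle $\theta$. As $\theta\to0$, the resulting matrix $y_\theta$ tends to $\bar y=\operatorname{diag}(1,0)$, but $D(\bar y,y_\theta)\to1$.

**Fact 2.2.** Let $Q$ be a closed convex set meeting $U$, and let $x\in U$.

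(i) [7, Lemmas 3.5 and 3.6] The function $D(x,\cdot)$ has a unique minimizer $p=\overrightarrow P_Qx$ on $Q\cap U$. It is the point of $Q\cap U$ at which $f''(p)(x-p)$ is an outer normal to $Q$.

(ii) [7, Corollary 3.7] $D(z,p)\le D(z,x)+D(z,s)$ for all $z\in U$ and $s\in Q\cap U$.

(iii) [3, Theorem 3.12 and Proposition 3.16] The function $D(\cdot,x)$ has a unique minimizer $x'=\overleftarrow P_Qx$ on $Q$. It lies in $U$, and $D(z,x')+D(x',x)\le D(z,x)$ for all $z\in Q\cap\operatorname{dom}f$.

### Behaviour at the boundary

Set $q(y,u):=\langle f''(y)u,u\rangle$. Since $q(y,u)=\lim_{s\to0}2s^{-2}D(y+su,y)$, the function $q$ is convex on $U\times X$; compare [4].

**Lemma 2.3.** There is $\sigma>0$ such that the following hold for all $y\in U$ and $z\in K$.

(i) $f''(y)\succeq\sigma(1+\|y\|)^{-1}\operatorname{Id}$, and $f''(ty+(1-t)z)\preceq t^{-1}f''(y)$ for $0<t\le1$.

(ii) $\operatorname{dom}f=K$, and $f$ is continuous and strictly convex on $K$.

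(iii) $\displaystyle\frac{\sigma\|z-y\|^2}{2(1+\|z\|+\|z-y\|)}\le D(z,y)\le q(y,z-y)$.

*Proof.* (i): For $z\in U$, convexity of $q$ between $(y,u)$ and $(z,0)$ gives $t^2q(ty+(1-t)z,u)\le tq(y,u)$. By continuity, this extends to $z\in K$.

Fix $a\in U$ and a closed ball in $U$ with centre $a$ and radius $r$. If $q(a,u)=0$, then the inequality just proved makes $q(\cdot,u)$ vanish near $a$. Strict convexity forces $u=0$, so $f''(a)\succ0$. Given $y$, we can write $a=ty+(1-t)z$ with $z$ in the ball and $t=r/(r+\|y-a\|)$. Hence $f''(y)\succeq tf''(a)$.

(ii): Put $\phi_z(t):=f(ta+(1-t)z)$. By (i), $0\le\phi_z''(t)\le q(a,z-a)/t$. Thus $|\phi_z'(t)|=O(1+|\log t|)$, uniformly for $z$ in bounded subsets of $K$. Since $f$ is closed, $f(z)=\lim_{t\downarrow0}\phi_z(t)$. So $f|_K$ is a locally uniform limit of finite continuous functions. By (i) and continuity, it is strongly convex on bounded convex subsets of $K$.

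(iii): Insert (i) into Taylor's formula

$$D(z,y)=\int_0^1t\,q\big(ty+(1-t)z,\,z-y\big)\,dt. \tag{2.2}$$

∎

By continuity, $D$ is convex on $K\times U$, and Fact 2.2.(ii) holds for all $z\in K$. The gradient of $D(z,\cdot)$ at $p$ is $f''(p)(p-z)$. Therefore

$$D(z,x)-D(z,p)\ge\langle f''(p)(x-p),\,p-z\rangle\qquad(z\in K,\ x,p\in U). \tag{2.3}$$

For a closed convex set $Q$ meeting $U$, define

$$g_Q(z):=\inf_{s\in Q\cap U}D(z,s).$$

This is a convex function with domain $K$.

**Lemma 2.4.** The zero set of $g_Q$ is $Q\cap K$. On each bounded set, $d(\cdot,Q)^2$ is at most a constant multiple of $g_Q$. If $x\in U$, $p=\overrightarrow P_Qx$ and $u=f''(p)(x-p)$, then for every $z\in K$,

$$D(z,p)\le D(z,x)+g_Q(z), \tag{2.4}$$

$$D(z,p)\le D(z,x)+\|u\|\,d(z,Q). \tag{2.5}$$

*Proof.* The lower bound in Lemma 2.3.(iii) increases with $\|z-y\|$. This gives the estimate for $d(\cdot,Q)^2$. Conversely, let $z\in Q\cap K$ and $s\in Q\cap U$. By Lemma 2.3,

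$$D(z,ts+(1-t)z)\le t\,q(s,z-s)\to0\quad\text{as }t\downarrow0,$$

so $g_Q(z)=0$. Inequality (2.4) is Fact 2.2.(ii). Inequality (2.5) follows from (2.3), because $\langle u,z-p\rangle\le\langle u,z-s\rangle$ for every $s\in Q$. ∎

Backward projections have no counterpart of (2.4) with an error independent of $x$. For the entropy on $\mathbb R^2$, take $Q=\{x_1=x_2\}$, $x=(1,\varepsilon)$ and $z=(2,1)$. Then $D(z,\overleftarrow P_Qx)-D(z,x)\to+\infty$ as $\varepsilon\downarrow0$.

The next observation is known; see [23].

**Lemma 2.5.** If $K$ is polyhedral, then (B) holds.

*Proof.* Near $\bar y\in K$, the set $K$ coincides with a cone with apex $\bar y$. So $2y-\bar y\in K$ for $y\in U$ close to $\bar y$, and

$$D(\bar y,y)\le D(\bar y,y)+D(2y-\bar y,y)=f(\bar y)+f(2y-\bar y)-2f(y)\to0.\qquad∎$$

### Tame functions

"Definable" refers to a fixed o-minimal structure on the real field. We use the following standard facts [18].

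- Semialgebraic sets are definable, and first-order constructions, including suprema and derivatives, preserve definability.
- A definable function of $\varepsilon>0$ has a limit in $[-\infty,+\infty]$ as $\varepsilon\downarrow0$.
- A positive semialgebraic function of $\varepsilon>0$ is bounded below near $0$ by a power of $\varepsilon$.
- The structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal [24].

All the entropies mentioned in this paper are definable in $\mathbb R_{\exp}$.

**Definition 2.6.** A convex function $g:X\to[0,+\infty]$ is *tame* if it is definable, its zero set $S$ is nonempty and closed, and for each bounded set there are $\kappa,\gamma>0$ such that

$$d(z,S)\le\kappa\,g(z)^\gamma\quad\text{on that set}. \tag{2.6}$$

**Lemma 2.7.**

(i) (Łojasiewicz's inequality.) A lower semicontinuous, convex, semialgebraic function $g\ge0$ that has a zero is tame.

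(ii) Suppose $f$ is definable and $K$ is semialgebraic. Let $C_1,\dots,C_N$ be semialgebraic closed convex sets that each meet $U$ and have a common point in $K$. Then $\sum_ig_{C_i}$ is tame.

*Proof.* (i): Fix a closed ball. The infimum of $\min\{g,1\}$ over the points of the ball at distance at least $r$ from $S$ is a positive, nondecreasing, semialgebraic function of $r$. It therefore dominates a power of $r$ near $0$.

(ii): Apply (i) to $\iota_K+\sum_id(\cdot,C_i)^2$ and use Lemma 2.4. ∎

## 3 A relative error bound

### Widths of sublevel sets

For two norms $\nu,\nu'$ on a space of dimension $d$, and $1\le j\le d$, put

$$s_j(\nu',\nu):=\max_{\dim V=j}\ \min_{\xi\in V\setminus\{0\}}\frac{\nu'(\xi)}{\nu(\xi)}.$$

These numbers are nonincreasing in $j$.

**Lemma 3.1.** For $0\le k<d$, there is a subspace of codimension $k$ on which $\nu'\le d\,s_{k+1}(\nu',\nu)\,\nu$.

*Proof.* For Euclidean norms this holds without the factor $d$, by the Courant–Fischer theorem. By John's theorem, both norms can be replaced by Euclidean ones so that their ratio changes by a factor between $d^{-1/2}$ and $d^{1/2}$. ∎

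Let $g\ge0$ be convex, with bounded domain and nonempty zero set $S$. Define

$$S_\varepsilon:=\{g\le\varepsilon\},\qquad w_\varepsilon(\xi):=\sup_{z,z'\in S_\varepsilon}\langle\xi,z-z'\rangle .$$

By convexity, every $S_\varepsilon$ with $\varepsilon>0$ has the same affine hull as $\operatorname{dom}g$. Hence $w_\varepsilon$ is a norm on $E:=\operatorname{span}(\operatorname{dom}g-\operatorname{dom}g)$. It is nondecreasing in $\varepsilon$.

**Theorem 3.2 (Relative error bound).** Let $g$ be tame with bounded domain. There is $\rho>0$ with the following property. For every $\eta>0$ there are $t,\varepsilon_0>0$ such that

$$|\langle\xi,z-c\rangle|\le\Big(\eta+\frac{\|z-c\|}{\rho}\Big)\,w_\varepsilon(\xi)$$

for all $0<\varepsilon\le\varepsilon_0$, $z\in S_{t\varepsilon}$, $c\in S$ and $\xi\in X$.

*Proof.* Let $E_0:=\operatorname{span}(S-S)$, $W:=E\cap E_0^\perp$ and $d:=\dim W$. By (2.6),

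$$w_\varepsilon(\xi)\le2\kappa\varepsilon^\gamma\|\xi\|\qquad(\xi\in W). \tag{3.1}$$

**Claim 1:** For every $\eta>0$ there is $t\in\left]0,1\right[$ such that $w_{t\varepsilon}\le\eta w_\varepsilon$ on $W$ for all small $\varepsilon$.

We may assume $d\ge1$. Regard the $w_\varepsilon$ as norms on $W$. By definability, the limits

$$\sigma_j(t):=\lim_{\varepsilon\downarrow0}s_j(w_{t\varepsilon},w_\varepsilon)\in[0,1]$$

exist. They are nondecreasing in $t$. It suffices to show that $\sigma_1(0+)=0$.

Suppose not, and let $k\ge1$ be maximal with $\sigma_k(0+)>0$. Put $\theta:=\sigma_k(0+)/2$ and $\delta:=\theta^2/24$. Choose $t$ so small that $t^\gamma<\theta/2$ and, if $k<d$, that $d\,\sigma_{k+1}(t)<\delta$.

Take $\varepsilon_1$ small and write $|\xi|_n:=w_{t^n\varepsilon_1}(\xi)$. These norms decrease with $n$. Since $\sigma_k(t^2)>\theta$, and by Lemma 3.1, for every $n\ge0$ there are subspaces $V_n$ of dimension $k$ and $F_n$ of codimension $k$ such that

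$$|v|_{n+2}\ge\theta|v|_n\quad(v\in V_n),\qquad|\phi|_{n+1}\le\delta|\phi|_n\quad(\phi\in F_n).$$

If $k=d$, take $F_n=\{0\}$. As $\delta<\theta$, we have $W=V_n\oplus F_n$.

Fix $\xi\in V_0\setminus\{0\}$. We show by induction that

$$|\xi|_{n+1}\ge\tfrac\theta2|\xi|_n\qquad(n\ge0). \tag{3.2}$$

This is clear for $n=0$. Assume it for $n$, and write $\xi=v+\phi$ with $v\in V_n$ and $\phi\in F_n$. Then

$$|\phi|_{n+1}\le\delta\big(|\xi|_n+|v|_n\big)\le\tfrac\delta\theta\big(2|\xi|_{n+1}+|v|_{n+1}\big)\le\tfrac\delta\theta\big(3|\xi|_{n+1}+|\phi|_{n+1}\big).$$

Since $\delta/\theta\le1/2$, it follows that $|\phi|_{n+1}\le(6\delta/\theta)|\xi|_{n+1}=(\theta/4)|\xi|_{n+1}$. Consequently,

$$|\xi|_{n+2}\ge\theta|v|_{n+1}-|\phi|_{n+1}\ge\theta|\xi|_{n+1}-2|\phi|_{n+1}\ge\tfrac\theta2|\xi|_{n+1}.$$

This proves (3.2), so $|\xi|_n\ge(\theta/2)^n|\xi|_0$. But (3.1) gives $|\xi|_n=O(t^{\gamma n})$, contradicting $t^\gamma<\theta/2$.

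**Conclusion:** Let $B_\varepsilon:=\operatorname{cl}(S_\varepsilon-S_\varepsilon)$. On $W$, the norm $w_\varepsilon$ is the support function of the orthogonal projection of $B_\varepsilon$ onto $W$. Claim 1 thus says that $B_{t\varepsilon}\subseteq\eta B_\varepsilon+E_0$.

For $z\in S_{t\varepsilon}$ and $c\in S$, write $z-c=v+e$ with $v\in\eta B_\varepsilon$ and $e\in E_0$. Then $\|e\|\le\|z-c\|+\eta R$, where $R$ is the diameter of $\operatorname{dom}g$. Choose $\rho>0$ such that $S-S$ contains the closed ball of radius $\rho$ about the origin of $E_0$. Then

$$|\langle\xi,z-c\rangle|\le\big(\eta+\|e\|/\rho\big)w_\varepsilon(\xi).$$

Replacing $\eta$ by $\eta/(1+R/\rho)$ completes the proof. ∎

The induction in Claim 1 is a version, for nested norms, of the avalanche principle of Goldstein and Schlag [19]. Definability alone would not suffice for Theorem 3.2, as $g(z)=e^{-1/|z|}$ on $[-\frac12,\frac12]$ shows.

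### A convergence principle

In the next two results we replace A1–A5 by a weaker assumption.

**A0** $f$ has a closed convex domain $K$ with nonempty interior $U$. It is continuous and strictly convex on $K$, and differentiable on $U$.

Lemma 2.3 shows that A1–A5 imply A0. We do not require $f$ to be definable here.

**Theorem 3.3.** Assume A0, and let $g$ be tame with $\operatorname{dom}g\subseteq K$. Let $(y_n)$ be a bounded sequence in $U$, let $\lambda_n\ge0$, and put $\Lambda_n:=1+\sum_{k<n}\lambda_k$. Suppose that

(i) $D(z,y_{n+1})\le D(z,y_n)+\lambda_ng(z)$ for all $z\in\operatorname{dom}g$ and $n\ge0$;

(ii) $\liminf_n\Lambda_ng(y_n)=0$.

Then $(y_n)$ converges to a zero $\bar y$ of $g$, and $D(\bar y,y_n)\to0$.

*Proof.* Restrict $g$ to a closed ball that is centred in its zero set $S$ and contains every $y_n$. The Euclidean projection onto $S$ maps this ball into itself, so the restriction is still tame.

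Pass to indices $m$ along which $\Lambda_mg(y_m)\to0$ and $y_m\to\bar y$. By (2.6), $\bar y\in S$. Put

$$\varepsilon_m:=\Lambda_m^{-1}\big(\Lambda_mg(y_m)+1/m\big)^{1/2}.$$

Then $\varepsilon_m\to0$, $\Lambda_m\varepsilon_m\to0$ and $g(y_m)/\varepsilon_m\to0$.

Summing (i), we find that

$$0\le D(z,y_m)\le D(z,y_0)+\Lambda_m\varepsilon_m\qquad(z\in S_{\varepsilon_m}).$$

Both $f$ and $D(\cdot,y_0)$ are bounded on $\operatorname{dom}g$, and

$$\langle f'(y_m),z-z'\rangle=f(z)-f(z')-D(z,y_m)+D(z',y_m).$$

Hence the widths $w_{\varepsilon_m}(f'(y_m))$ are bounded. For each $t>0$, we have $y_m\in S_{t\varepsilon_m}$ for large $m$. Theorem 3.2 therefore gives $\langle f'(y_m),y_m-\bar y\rangle\to0$, and so $D(\bar y,y_m)\to0$.

By (i), the whole sequence $D(\bar y,y_n)$ is nonincreasing, so it tends to $0$. Finally,

$$D(\bar y,y)\ge f(\bar y)+f(y)-2f\big(\tfrac12(\bar y+y)\big).$$

By A0, no cluster point of $(y_n)$ can differ from $\bar y$. ∎

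**Corollary 3.4 (Bregman proximal methods).** Assume A0. Let $F$ be convex, with a finite minimum $\mu$ over $K$, and suppose that $g:=F+\iota_K-\mu$ is tame. This holds if $F$ is lower semicontinuous and $F$ and $K$ are semialgebraic. Let $\lambda_n>0$ with $\sum_n\lambda_n=\infty$. Then every bounded sequence in $U$ that satisfies

$$\lambda_n\big(F(y_{n+1})-F(z)\big)\le D(z,y_n)-D(z,y_{n+1})\qquad(z\in\operatorname{dom}g) \tag{3.3}$$

converges to a minimizer of $F$ over $K$.

*Proof.* Condition (i) of Theorem 3.3 is immediate. Taking a minimizer for $z$ gives $\sum_n\lambda_ng(y_{n+1})<\infty$. By the Abel–Dini theorem, $\sum_n\lambda_n/\Lambda_{n+1}=\infty$, so (ii) follows. ∎

**Remark 3.5.** Inequality (3.3) is the standard estimate for the Bregman proximal point method [13]. It also holds for mirror descent and the Bregman proximal gradient method with $\lambda_n\le1/L$, where $L$ is the relative smoothness constant [2]. In both cases the iterates are assumed to be well defined in $U$. Boundedness is automatic under A1–A5, by Lemma 2.3.(iii). In particular, the corollary applies to the matrix entropy kernel of [17].

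## 4 Growth of the quantum relative entropy

In this section, $f$ is the von Neumann entropy and definability refers to $\mathbb R_{\exp}$. For $\alpha\ge1$, let

$$\mathcal D_\alpha:=\{(x,y):0\preceq x\preceq\alpha y,\ \operatorname{tr}y\le\alpha\}.$$

On this compact set, define $D(x,y)$ by restricting both matrices to the range of $y$.

The function $D$ is Hölder continuous of order $1/2$ on $\mathcal D_\alpha$. Indeed, for $0<\delta\le1$,

$$0\le\operatorname{tr}x\big(\log(y+\delta I)-\log y\big)\le\alpha\operatorname{tr}y\big(\log(y+\delta I)-\log y\big)\le\alpha\delta\operatorname{tr}I,$$

while $\operatorname{tr}x\log(y+\delta I)$ has Lipschitz constant $O(1/\delta)$. The same reasoning applies to $\operatorname{tr}x\log x$. By continuity, $D$ is convex on $\mathcal D_\alpha$.

**Theorem 4.1.** Let $Z\subseteq\mathcal D_\alpha$ be nonempty, closed, convex and semialgebraic. Then $g:=D+\iota_Z-\min_ZD$ is tame.

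*Proof.* Only (2.6) needs proof. We use induction on $d:=\dim Z$ and work in the affine hull of $Z$. If $g$ is affine on $Z$, in particular if $d=0$, then Lemma 2.7.(i) applies. Suppose it is not. We use the notation $S$, $S_\varepsilon$, $w_\varepsilon$ and $E$ of Section 3.

**Claim 1:** The inradius of $S_\varepsilon$ is $O(\varepsilon^\beta)$ for some $\beta>0$.

For $z=(x,y)$ in the relative interior of $Z$, the range of $y$ is constant and contains that of $x$. After restricting to this range, we may assume $y\succ0$. By (2.1) and (2.2),

$$D(z)=\int_0^1\!\!\int_0^1\Phi(t,\tau,z)\,d\tau\,dt,\qquad\Phi:=t\,\big\langle u,(\tau L_v+(1-\tau)R_v)^{-1}u\big\rangle,$$

where $u=x-y$ and $v=ty+(1-t)x$. The function $\Phi$ is nonnegative and rational. It is convex in $z$, because $\langle u,M^{-1}u\rangle$ is jointly convex in $u$ and $M\succ0$.

Since $D$ is not affine on $Z$, there is $e\in E$ such that $\partial_e^2\Phi$ is a nonzero rational function. It is nonnegative, and its denominator is bounded. Hence $\partial_e^2\Phi\ge|P|$ for some nonzero polynomial $P(t,\tau,z)$. Let $\ell$ be the degree of $P$ in $z$.

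Fix a nonzero smooth function $\chi\ge0$ with compact support in the open unit ball of $E$. If the ball with centre $z_0$ and radius $r$ lies in $S_\varepsilon$, then integration by parts gives

$$r^{-2}\int g(z_0+r\zeta)\,\partial_e^2\chi(\zeta)\,d\zeta\ \ge\ \iiint|P(t,\tau,z_0+r\zeta)|\,\chi(\zeta)\,d\tau\,dt\,d\zeta .$$

The left side is $O(\varepsilon r^{-2})$. The right side is a norm of a polynomial of bounded degree in $(t,\tau,\zeta)$. The terms of degree $\ell$ in $\zeta$ form $r^\ell$ times a fixed nonzero polynomial. By equivalence of norms, the right side is at least a positive constant times $r^\ell$. Thus $r^{\ell+2}=O(\varepsilon)$.

**Claim 2:** There are $\xi\in E\setminus\{0\}$ and $\gamma>0$ with $w_\varepsilon(\xi)=O(\varepsilon^\gamma)$.

We use a device familiar from proofs of the multiplicative ergodic theorem. By definability, the limits

$$\gamma_j:=\lim_{\varepsilon\downarrow0}\frac{\log s_j(w_\varepsilon,\|\cdot\|)}{\log\varepsilon}\in[0,+\infty]$$

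exist, and they are nondecreasing in $j$. The number $s_d(w_\varepsilon,\|\cdot\|)$ is the minimal width of $S_\varepsilon$. By John's theorem, it is at most $2d$ times the inradius. Hence $\gamma_d>0$ by Claim 1.

Let $k<d$ be the number of vanishing $\gamma_j$. Choose $0<2\gamma<\gamma_{k+1}$ and put $\varepsilon_n:=2^{-n}$. For large $n$, Lemma 3.1 gives a decomposition $E=V_n\oplus F_n$ with $\dim V_n=k$ and

$$w_{\varepsilon_n}\ge\varepsilon_n^\gamma\|\cdot\|\ \text{ on }V_n,\qquad w_{\varepsilon_n}\le\varepsilon_n^{2\gamma}\|\cdot\|\ \text{ on }F_n .$$

Start, at a large index, with a unit vector $\xi_n\in F_n$. Recursively write $\xi_n=v_n+\xi_{n+1}$ with $v_n\in V_{n+1}$ and $\xi_{n+1}\in F_{n+1}$. Then

$$\varepsilon_{n+1}^\gamma\|v_n\|\le w_{\varepsilon_n}(\xi_n)+w_{\varepsilon_{n+1}}(\xi_{n+1})\le\varepsilon_n^{2\gamma}\big(2\|\xi_n\|+\|v_n\|\big).$$

So $\|v_n\|=O(\varepsilon_n^\gamma)\|\xi_n\|$. If the starting index is large enough, then $\xi_n\to\xi\ne0$ and $\|\xi-\xi_n\|=O(\varepsilon_n^\gamma)$. Hence $w_{\varepsilon_n}(\xi)=O(\varepsilon_n^\gamma)$, and the claim follows by monotonicity in $\varepsilon$.

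**Conclusion:** Fix $c\in S$ and let $Z':=\{z\in Z:\langle\xi,z-c\rangle=0\}$. By Claim 2, $S\subseteq Z'$. Also $\dim Z'<d$.

Apply Lemma 2.7.(i) to $|\langle\xi,\cdot-c\rangle|+\iota_Z$. Together with Claim 2, it shows that every $z\in S_\varepsilon$ is within $O(\varepsilon^{\gamma'})$ of some $z'\in Z'$, for a fixed $\gamma'>0$. Hölder continuity gives $g(z')=O(\varepsilon+\varepsilon^{\gamma'/2})$. By the induction hypothesis, $d(z',S)$ is bounded by a constant times a positive power of $\varepsilon$. The same then holds for $d(z,S)$. ∎

**Corollary 4.2.** Let $A$ and $B$ be semialgebraic closed convex sets, each containing a positive definite matrix. Suppose that $\mu:=\inf_Ag_B$ is attained; this is automatic if $A$ is bounded. Then $g_B+\iota_A-\mu$ is tame.

*Proof.* Fix $s\in B$ with $s\succeq\delta I$, where $\delta>0$. Let $x\succ0$ and $p=\overrightarrow P_Bx$. By Example 2.1 and Fact 2.2.(i),

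$$\delta\operatorname{tr}(p^{-1}x)+\operatorname{tr}p\le\langle f''(p)x,s\rangle+\operatorname{tr}p\le\operatorname{tr}x+\operatorname{tr}s .$$

So, given $R>0$, there is $\alpha\ge1$ such that $(x,\overrightarrow P_Bx)\in\mathcal D_\alpha$ whenever $x\succ0$ and $\|x\|\le R+1$. We assert that

$$g_B(x)=\min\{D(x,y):y\in B,\ (x,y)\in\mathcal D_\alpha\}\qquad(x\succeq0,\ \|x\|\le R). \tag{4.1}$$

For "$\le$", approximate $y$ by $(1-\tau)y+\tau s$ and use the continuity of $D$ on $\mathcal D_{2\alpha}$. For "$\ge$", take positive definite $x_k\to x$ such that $p_k:=\overrightarrow P_Bx_k$ converges to some $y$. Passing to the limit in $D(x_k,p_k)\le D(x_k,s')$, for each $s'\in B\cap U$, gives $D(x,y)\le g_B(x)$.

By compactness, (4.1) shows that $g_B$ is lower semicontinuous. This gives attainment for bounded $A$, and closedness of the set of minimizers. For large $R$, apply Theorem 4.1 to

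$$Z:=\{(x,y)\in\mathcal D_\alpha:x\in A,\ \|x\|\le R,\ y\in B\}.$$

Projecting onto the first component and using (4.1), we obtain (2.6). ∎

## 5 Main results

We return to a general $f$ satisfying A1–A5. Let $C_1,\dots,C_N$ be closed convex sets with intersection $C$, and suppose that

$$\boxed{C_i\cap U\ne\emptyset\ \text{ for every }i,\qquad C\cap\operatorname{dom}f\ne\emptyset.}$$

The first condition ensures that the forward projections exist. We do not assume that $C$ meets $U$.

### Averaged sweeps

Fix $\omega>0$ and $y_0\in U$. Given $y_n$, choose a list $i_1,\dots,i_{b_n}$ that contains every index in $\{1,\dots,N\}$. Put $p_0:=y_n$. For $j\ge1$, let $p_j$ be the forward projection onto $C_{i_j}$ of one of $p_0,\dots,p_{j-1}$. Then define $y_{n+1}\in U$ by

$$\boxed{f'(y_{n+1})=\sum_{j=1}^{b_n}\omega_jf'(p_j).}$$

The weights $\omega_j\ge0$ may depend on $n$. They sum to one and satisfy $\sum_{j:i_j=i}\omega_j\ge\omega$ for every $i$. The point $y_{n+1}$ is well defined because $f'$ maps $U$ bijectively onto the convex set $\operatorname{int}\operatorname{dom}f^*$.

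For the entropy, the simplest instance is a cyclic sweep followed by the geometric mean of its $N$ points. Averaging of related kinds is used in [10, 11].

**Theorem 5.1.** Suppose that one of the following holds.

(i) $\operatorname{dom}f$ is polyhedral.

(ii) $\operatorname{dom}f$ and the sets $C_i$ are semialgebraic, $f$ is definable, and $b_0+\dots+b_{n-1}=O(n)$.

Then $(y_n)$ converges to some $\bar y\in C\cap\operatorname{dom}f$, and $D(\bar y,y_n)\to0$. The intermediate points $p_j$ converge to the same limit.

*Proof.* Put $g:=\sum_ig_{C_i}$. Its zero set is $C\cap K$.

**Claim 1:** $D(z,y_{n+1})+\omega g(y_{n+1})\le D(z,y_n)+b_ng(z)$ for all $z\in K$.

The definition of $y_{n+1}$ gives the identity

$$D(z,y_{n+1})+\sum_j\omega_jD(y_{n+1},p_j)=\sum_j\omega_jD(z,p_j).$$

On the left, $D(y_{n+1},p_j)\ge g_{C_{i_j}}(y_{n+1})$. On the right, $D(z,p_j)\le D(z,y_n)+b_ng(z)$ by repeated use of (2.4).

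**Claim 2:** $(y_n)$ is bounded and $\sum_ng(y_n)<\infty$.

Take $z\in C\cap K$ in Claim 1 and use Lemma 2.3.(iii).

**Claim 3:** $D(\bar y,y_n)\to0$ for some $\bar y\in C\cap K$.

In case (i), let $\bar y$ be a cluster point. It lies in $C\cap K$ by Claim 2 and Lemma 2.4. The sequence $D(\bar y,y_n)$ is nonincreasing, and by Lemma 2.5 a subsequence tends to $0$.

In case (ii), $g$ is tame by Lemma 2.7.(ii). Claim 2 gives $\liminf_nng(y_n)=0$. So Theorem 3.3 applies with $\lambda_n=b_n$.

**Conclusion:** By (2.4), $D(\bar y,p_j)\le D(\bar y,y_n)$ throughout the $n$th sweep. The assertions now follow from Claim 3 and Lemma 2.3.(iii). ∎

### The unmodified method

Let $r$ be a *random map*, that is, a sequence in $\{1,\dots,N\}$ taking every value infinitely often. The method of [7] is

$$y_0\in U,\qquad y_{n+1}:=\overrightarrow P_{C_{r(n+1)}}y_n. \tag{5.1}$$

By (2.4), $D(c,y_n)$ is nonincreasing for each $c\in C\cap K$. In particular, $(y_n)$ is bounded. Put

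$$u_n:=f''(y_{n+1})(y_n-y_{n+1}).$$

Call a function $\varphi$ of one variable *entropic at an endpoint* if its domain has a finite endpoint $a$ near which $\varphi''(s)=\kappa/|s-a|$ for some constant $\kappa>0$.

**Theorem 5.2.** Let $f(x)=\sum_{j=1}^J\varphi(x_j)$ satisfy A1–A5, with $J\ge2$. The following are equivalent.

(i) The sequence (5.1) converges to a point of $C$ for all sets as above, all random maps, and all starting points.

(ii) $\varphi$ is not entropic at an endpoint.

*Proof.* "(i)⇒(ii)": Suppose (ii) fails. After a translation and possibly a reflection, $0$ is the left endpoint and $\varphi''(s)=\kappa/s$ on $\left]0,\delta\right]$. Take $C_1=\{x_1=x_2\}$ and $C_2=\{x_1=2x_2\}$. Both meet $U$ and contain $0$. Let

$$p=\delta(\tfrac12,\tfrac12,1,\dots,1),\qquad p'=\delta(\tfrac23,\tfrac13,1,\dots,1).$$

Then $f''(p)(p'-p)=\kappa(\frac13,-\frac13,0,\dots,0)$ is normal to $C_1$. Likewise, $f''(p')(p-p')=\kappa(-\frac14,\frac12,0,\dots,0)$ is normal to $C_2$. By Fact 2.2.(i), the cyclic method started at $p'$ alternates between $p$ and $p'$.

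"(ii)⇒(i)": The function $h:=1/\varphi''$ is concave [4]. This also follows from the convexity of $(s,u)\mapsto u^2/h(s)$, applied at points with $u=h(s)$.

Fix $c\in C\cap K$ and let $v_j:=D_\varphi(c_j,\cdot)$. This function is convex, with derivative $(s-c_j)/h(s)$. We check that it is strictly convex. For interior $c_j$, this is A4. Suppose $c_j=a$ is, say, the left endpoint, and $v_j'$ equals a constant $\kappa$ on an interval. The concave function $h(s)-(s-a)/\kappa$ then vanishes on that interval and has a nonnegative limit at $a$. It therefore vanishes all the way down to $a$, contrary to (ii).

Since $\langle u_n,y_{n+1}-c\rangle\ge0$, we have

$$\sum_jD_{v_j}(y_{n,j},y_{n+1,j})\le D(c,y_n)-D(c,y_{n+1})\to0 .$$

The number $D_{v_j}(s,s')$ is positive for $s\ne s'$, and it decreases when $s$ and $s'$ move towards each other. As $(y_n)$ is bounded, it follows that $y_n-y_{n+1}\to0$.

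We finish as in [3, 7]. Let $y_{k_n}\to\bar y$, and suppose $\bar y\notin C$. Let $m_n\ge k_n$ be the first index with $\bar y\notin C_{r(m_n+1)}$. By (2.4) and Lemma 2.5,

$$D(\bar y,y_{m_n})\le D(\bar y,y_{k_n})\to0.$$

Hence $y_{m_n}\to\bar y$ and $y_{m_n+1}\to\bar y$. But the points $y_{m_n+1}$ lie in a finite union of closed sets that avoid $\bar y$, a contradiction. So $\bar y\in C$, and $D(\bar y,y_n)$ decreases to $0$. ∎

On curved domains we restrict the random map. Call it *steady* if there are indices $0=k_0<k_1<\cdots$ with $k_m=O(m)$ such that it takes every value on each block $\{k_m+1,\dots,k_{m+1}\}$. Cyclic control is steady. By the law of large numbers, independent uniform sampling is almost surely steady.

**Proposition 5.3.** Suppose that $\operatorname{dom}f$ and the $C_i$ are semialgebraic, $r$ is steady, and $\sum_n\|u_n\|^2<\infty$. Then (5.1) converges to a point of $C$.

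*Proof.* The function $g:=\iota_K+\sum_id(\cdot,C_i)$ is tame. By (2.5), condition (i) of Theorem 3.3 holds with $\lambda_n=\|u_n\|$. By the Cauchy–Schwarz inequality, $\Lambda_{k_m}=O(\sqrt m)$.

We obtain condition (ii) by a square-summability argument like that of Boyle and Dykstra [8]. Let $k_m\le Mm$ for all $m$, and let $G$ be the set of $m$ with $k_{m+1}-k_m\le2M$. At least half of the first $m$ blocks have their index in $G$, so $\sum_{m\in G}1/(m+1)=\infty$.

Lemma 2.3.(i) gives $\|y_n-y_{n+1}\|=O(\|u_n\|)$. Every set is visited in each block, so there is a constant $\kappa$ with

$$g(y_{k_m})^2\le\kappa\sum_{k_m\le n<k_{m+1}}\|u_n\|^2\qquad(m\in G).$$

The right side is summable in $m$. Hence $\liminf_m\sqrt m\,g(y_{k_m})=0$, and Theorem 3.3 applies. ∎

**Theorem 5.4.** Let $f$ be the von Neumann entropy. Let each $C_i$ have the form $\{y:\langle a_i,y\rangle=\beta_i\}$ or $\{y:\langle a_i,y\rangle\le\beta_i\}$, with $\beta_i\ne0$. Suppose that the system has a positive semidefinite solution. Then, for every $y_0\succ0$ and every steady random map, the sequence (5.1) is well defined and converges to such a solution.

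*Proof.* Let $c\succeq0$ be a solution, and put $\tau:=\operatorname{tr}c$. For small $\varepsilon>0$, each $C_i$ contains a positive multiple of $c+\varepsilon I$, because $\beta_i\ne0$. So the sequence is well defined.

Since $f''(y)y=I$, we have

$$\theta_n:=\langle u_n,y_{n+1}\rangle=\operatorname{tr}y_n-\operatorname{tr}y_{n+1}.$$

Apply (2.3) with $z=c$, $p=y_{n+1}$ and $x=ty_n$, where $t>0$. Here

$$D(c,ty_n)=D(c,y_n)-\tau\log t+(t-1)\operatorname{tr}y_n,\qquad f''(p)(ty_n-p)=tu_n+(t-1)I .$$

Using $\langle u_n,p-c\rangle\ge0$, we obtain

$$D(c,y_n)-D(c,y_{n+1})\ge\tau\log t-(t-1)(\tau+\theta_n).$$

For $t=1-s$ with $|s|\le\frac12$, the right side is at least $s\theta_n-\tau s^2$. Choose $M>2\max\{\tau,\sup_n|\theta_n|\}$ and $s=\theta_n/M$. The decrease is then at least $\theta_n^2/(2M)$, so $\sum_n\theta_n^2<\infty$.

If $u_n\ne0$ and $i=r(n+1)$, then $u_n$ is a multiple of $a_i$ and $\langle a_i,y_{n+1}\rangle=\beta_i$. Hence $\|u_n\|=|\theta_n|\,\|a_i\|/|\beta_i|$. Now apply Proposition 5.3. ∎

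### Alternating backward and forward projections

In the last theorem, the two sets need not intersect.

**Theorem 5.5.** Let $f$ be the von Neumann entropy. Let $A$ and $B$ be semialgebraic closed convex sets, each containing a positive definite matrix. Suppose that $g_B$ attains its infimum over $A$, as it does when $A$ is bounded. Then, for every $x_0\succ0$, the sequence

$$x_{n+1}:=\overleftarrow P_A\overrightarrow P_Bx_n$$

converges to a minimizer $\bar x$ of $g_B$ over $A$, and $D(\bar x,x_n)\to0$.

*Proof.* Put $p_n:=\overrightarrow P_Bx_n$. For $z\in A\cap K$, Fact 2.2.(iii) and (2.4) give

$$D(z,x_{n+1})+g_B(x_{n+1})\le D(z,x_{n+1})+D(x_{n+1},p_n)\le D(z,p_n)\le D(z,x_n)+g_B(z).$$

This is (3.3) for $F=g_B+\iota_A$ and $\lambda_n=1$. Taking a minimizer for $z$ and using Lemma 2.3.(iii), we see that $(x_n)$ is bounded. Corollary 4.2 supplies tameness. The result follows from Corollary 3.4 and its proof. ∎

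**Remark 5.6.**

(i) The hypothesis $\beta_i\ne0$ in Theorem 5.4 cannot be dropped: the two-point cycle of Theorem 5.2 also occurs for diagonal matrices. However, if the system contains one equation with nonzero right-hand side, such as $\operatorname{tr}y=1$, then adding it to each homogeneous constraint produces an equivalent system to which the theorem applies.

(ii) In Theorem 5.1.(ii), semialgebraicity is used only to make $\sum_ig_{C_i}$ tame. Any other hypothesis that ensures this can replace it.

(iii) On nonpolyhedral domains, our results do not cover arbitrary convex sets or arbitrary random maps. We also obtain no rate of convergence for the iterates.
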